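# Super-twisting observers with size-independent gains and minimal order for feedback-interconnected nonlinear systems with uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of second order subsystems with bounded unknown inputs are considered. The coupling is Lipschitz and satisfies a bound on its rate of change, but need not be a cascade. A family of such networks admits estimators with a common square-root noise gain if and only if its inverse coupling Jacobians are uniformly bounded in the maximum norm. In that case a distributed super-twisting observer with two states per subsystem converges globally in finite time. Its gains, communication radius, settling time bound and noise gain after convergence do not depend on the size of the network. On graphs of subexponential growth, the condition becomes a singular value bound and messages between neighbors suffice. Finally, for smooth tame (o-minimally definable) plants, no tame observer with fewer states is exact.

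## I. Introduction

Power grids, vehicle platoons and farms of coupled production units consist of many small subsystems, each with its own sensor and its own poorly known dynamics. An observer for such a plant should need no retuning, and lose no accuracy, when subsystems are added. Size-independent results are available for spatially distributed linear control [2], [3], for input-to-state stability [4] and for iterative signal reconstruction [5]. Recent distributed observers treat linear plants with unknown inputs [6], or nonlinear interconnections under a small-gain condition [7]. Linear observers, however, cannot remove an unknown input that reaches the output only after two integrations [8].

The super-twisting algorithm removes such inputs in finite time [9], as does the Generalized Super-Twisting Observer (GSTO) [10]. Multivariable versions exist [11], including designs for uncertain gain matrices [12] and a design based on passivity [13]. Centralized finite-time observers are known for strongly observable linear plants [14] and, locally, for nonlinear plants [15]. The closest work is that of Tafat, Moreno and Streif [1], who attach one GSTO to each of $N$ subsystems whose measured channels are coupled in cascade. All these designs treat one plant of fixed dimension.

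This letter determines when such an observer can be built for a whole family of networks, with constants independent of $N$. The cascade structure turns out to be neither necessary nor sufficient. What decides the question is the maximum norm of the inverse coupling Jacobian. If it is unbounded over the family, the noise gain of every estimator is unbounded, even for centralized estimators of infinite dimension. If it is bounded, a change in the discontinuous injection of the GSTO gives a distributed exact observer with uniform constants. We also show that Luenberger's order reduction [16] has no tame exact counterpart for these plants: all $2N$ states are needed.

Several ingredients are borrowed. Jacobian-transpose corrections are classical [17], local approximate inverses appear in [5], and the decay of inverses of banded matrices goes back to [18], [19]. The noise lower bound follows the argument for differentiators [9], and invariant sets for the noisy scalar algorithm are used in [20]. The main new steps are a dissipation inequality for one super-twisting channel, its localization on the graph, and a dimension argument for the order.

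Section II states the results, and Sections III and IV prove them. Section V gives examples, and Section VI concludes.

## II. Problem statement and main results

Let $1,\dots,N$ be the nodes of a connected graph with distance $d$, and consider

$$
\Sigma_i:\ \begin{cases}\dot y_i=a_i(t)+g_i(t)F_i(t,y,z),\\ \dot z_i=f_i(t,y,z)+\delta_i(t).\end{cases}\tag{1}
$$

The state $y\in\mathbb R^N$ is measured and $z\in\mathbb R^N$ is not. The known functions $F_i,f_i$ involve only the states of nodes $j$ with $d(i,j)\le1$. We write $\|\cdot\|=\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm, and $J=\partial F/\partial z$ for the coupling Jacobian. The standing hypotheses are:

- The known signals $a_i,g_i$ are measurable, $a_i$ is locally bounded, and $0<g_m\le g_i\le g_M$.
- The unknown input is any measurable signal with $\|\delta\|\le\Delta$, where $\Delta>0$.
- $F$ is of class $C^1$, and $f$ is locally bounded and measurable in $t$.
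- $F$, $f$ and $J$ are $L$-Lipschitz in $(y,z)$, and $\|J\|,\|J\|_1\le M$.

**Remark 1.** The cascade of [1] corresponds to a lower triangular $J$ with unit diagonal. Here no triangularity, sign or small-gain condition is imposed. Known inputs enter through the time dependence, and bounded discontinuous terms can be included in $\delta$.

Define

$$
\kappa=\sup_{t,y,z}\|J(t,y,z)^{-1}\|,
$$

with $\kappa=\infty$ if $J$ is singular somewhere. An *estimator* is any rule that produces estimates $\hat z(t)$ from the exact initial state and the measurement $y+n$ on $[0,t]$. Let $\operatorname{err}(\varepsilon)$ be the supremum of $\|\hat z(t)-z(t)\|$ over all times, trajectories and measurable noises with $\|n\|\le\varepsilon$.

**Proposition 1.** *If $\kappa<\infty$, then (1) is globally strongly observable, that is, $y$ and $\dot y$ determine the state, and*

$$
\|\hat z-z\|\le\kappa\|F(t,y,\hat z)-F(t,y,z)\|\quad\text{for all }\hat z,z.\tag{2}
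$$

*Whether or not $\kappa$ is finite, every estimator satisfies*

$$
\liminf_{\varepsilon\to0}\frac{\operatorname{err}(\varepsilon)}{\sqrt\varepsilon}\ge\sqrt{\frac{\Delta\kappa}{g_M}}.\tag{3}
$$

*Proof.* By Hadamard's theorem, a $C^1$ self-map of $\mathbb R^N$ with bounded inverse Jacobian is a diffeomorphism. The inverse of $F(t,y,\cdot)$ is then $\kappa$-Lipschitz, which is (2).

Let $c>1/\kappa$. Choose a point $(t_0,y_0,z_0)$ and a vector $u$ with $\|u\|=1$ and $\|Ju\|<c$ at that point. Take the trajectory through the point with $\delta=0$, and a second one that branches off at $t_0$ with $\delta=\Delta u$.

On $[t_0,t_0+h]$ their $z$-components differ by $\Delta(t-t_0)u+O(h^2)$. For small $h$ their outputs therefore differ by at most $g_M\Delta ch^2/2$. With $\varepsilon=g_M\Delta ch^2/4$, the mean of the two outputs is an admissible measurement of both. Hence $\operatorname{err}(\varepsilon)\ge\Delta h/2-O(h^2)$. Let $h\to0$ and then $c\to1/\kappa$. ∎

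The proposed observer is

$$
\hat\Sigma_i:\ \begin{cases}\dot{\hat y}_i=a_i+g_i\big[F_i(t,y,\hat z)-\gamma l\,\phi_1(e_i)\big],\\ \dot{\hat z}_i=f_i(t,y,\hat z)-\gamma^2l\sum_jK_{ij}\,\phi_2(e_j),\end{cases}\tag{4}
$$

where $e=\hat y-y$, the gains $l,\gamma\ge1$ are scalars, and

$$
\phi_1(s)=|s|^{1/2}\operatorname{sign}s+s,\qquad
\phi_2(s)=\tfrac12\operatorname{sign}s+\tfrac32|s|^{1/2}\operatorname{sign}s+s.
$$

We use Filippov solutions. Thus $\phi_2(e_j)$ stands for a measurable signal $\sigma_j$, which lies in $[-\frac12,\frac12]$ when $e_j=0$. Under noise, $y+n$ replaces $y$ throughout (4).

Two injection matrices are considered, both computed from $J=J(t,y,\hat z)$.

- **Local inverse (I).** Given $R$ and $\vartheta>0$, row $i$ of $K$ is the vector $k$ of least Euclidean norm that is supported on $\{j:d(i,j)\le R\}$ and satisfies $\|J^\top k-\mathbf 1_i\|_1\le\vartheta$. Here $\mathbf 1_i$ is the $i$th unit vector. Only data within distance $R+1$ of node $i$ are needed.
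- **Transpose (T).** $K=J^\top$. Each node $j$ sends its measurement, its estimate and the number $J_{ji}\sigma_j$ to each neighbor $i$. Nothing is inverted.

Convergence requires a bound on the rate of change of the coupling.

**Assumption 1.** Let $D(t,y,z,\dot y)=\partial_tF+\partial_yF\,\dot y+Jf$. Along every trajectory of (1), and for all $\hat z$,

$$
\|D(t,y,\hat z,\dot y)-D(t,y,z,\dot y)\|\le L(1+\|\hat z-z\|).
$$

After enlarging $L$, this holds if $J$ is constant. It also holds if $J$ depends only on $z$ and $f$ is bounded. Neither case requires bounded states.

A *family* is any set of networks, of arbitrary sizes, that satisfy the standing hypotheses and Assumption 1 with common $L,M,\Delta,g_m,g_M$. A constant is *uniform* if it serves all members.

Observer (4) is *size independent* if there are uniform $l,\gamma_0,C$ such that every $\gamma\ge\gamma_0$ gives the following two properties on all members.

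**(P1)** Without noise, every solution from every initial estimate satisfies $(\hat y,\hat z)=(y,z)$ for

$$
t\ge\frac C\gamma\ln\!\big(1+\|e(0)\|^{1/2}+\|\hat z(0)-z(0)\|\big).
$$

**(P2)** There is a uniform $\varepsilon_0(\gamma)>0$ such that, if $\|n\|\le\varepsilon\le\varepsilon_0$ and the error is zero at some time, then afterwards

$$
\|\hat y-y\|\le C\varepsilon,\qquad\|\hat z-z\|\le C\gamma\sqrt\varepsilon.
$$

**Theorem 1.** *For any family, the following are equivalent.*

*(i) There is a uniform $C$ such that every member has an estimator with $\operatorname{err}(\varepsilon)\le C\sqrt\varepsilon$ for all small $\varepsilon$.*

*(ii) $\kappa$ is uniformly bounded.*

*(iii) For some uniform $R$ and $\vartheta$, observer (4) with injection (I) is well defined and size independent.*

A family has *subexponential growth* if, for every $\beta>0$, the sums $\sum_je^{-\beta d(i,j)}$ have a uniform bound $S(\beta)$. Chains, rings and grids of fixed dimension are examples. So is any single network, with $S(\beta)=N$.

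**Theorem 2.** *For a family of subexponential growth, (i)–(iii) are also equivalent to each of the following.*

*(iv) The smallest singular value of $J$ has a uniform positive lower bound.*

*(v) Observer (4) with $K=J^\top$ is size independent.*

To discuss the order, consider any observer

$$
\dot\xi\in\Phi(t,\xi,y),\qquad\hat z=\Psi(t,\xi,y),\qquad\xi\in\mathbb R^m,\tag{5}
$$

where $\Phi$ is upper semicontinuous with nonempty compact convex values. It may be centralized, and $\Psi$ may be discontinuous. Call it *exact* if, from at least one joint initial state of plant and observer, every maximal noise-free solution under every admissible $\delta$ is complete and satisfies $\hat z=z$ from some time on.

Maps are called *tame* if they are definable in a common o-minimal structure over the real field [21]. This covers all finite expressions in polynomials, real powers, exponentials, logarithms, signs and case distinctions. Observer (4) is tame whenever the plant is.

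**Theorem 3.** *Let $\kappa<\infty$, and let $a,g,F,f$ be of class $C^1$. If these maps and $\Phi,\Psi$ are tame, and (5) is exact, then $m\ge2N$.*

**Remark 2.** Unlike [1], we require the coupling $F$ to be differentiable in time, although $a_i$ and $g_i$ need not be. Without a cascade, some restriction on its variation is unavoidable. Let $\dot y=G(t)z$, where $G$ alternates with equal durations between $\left[\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right]$ and its transpose. The constant state $z=(1,-1)^\top$ then produces an arbitrarily small output as the switching becomes faster.

## III. Convergence proof using a localized Lyapunov function

Inequality (3) shows that (i) implies (ii). By (P2), each of (iii) and (v) implies (i). It remains to derive (iii) from (ii) and, under subexponential growth, to derive (v) from (ii) and prove that (ii) and (iv) are equivalent.

### A. Exponential weights

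This subsection is the Combes–Thomas argument [18]. Fix a node $i$ and $\beta>0$, and let $\Omega=\operatorname{diag}(e^{-\beta d(i,j)})_j$. Since $J_{jk}=0$ for $d(j,k)>1$, the row and column sum bounds give

$$
\|\Omega^{\pm1}J\Omega^{\mp1}-J\|_p\le M(e^\beta-1),\qquad p=1,2,\infty.\tag{6}
$$

Suppose that $\|J^{-1}\|_p\le\kappa_p$ uniformly for one such $p$. Choose $\beta$ with $M(e^\beta-1)\le1/(2\kappa_p)$. A Neumann series gives $\|\Omega J^{-1}\Omega^{-1}\|_p\le2\kappa_p$, and row $i$ of this matrix has the entries $e^{\beta d(i,j)}(J^{-1})_{ij}$. Two consequences follow.

First, $|(J^{-1})_{ij}|\le2\kappa_pe^{-\beta d(i,j)}$. Under subexponential growth, all three norms of $J^{-1}$ are therefore at most $2\kappa_pS(\beta)$. This proves that (ii) and (iv) are equivalent, and provides uniform bounds $\kappa_1$ and $\kappa_2$.

Second, assume (ii) on arbitrary graphs, and from now on let $\kappa$ denote the uniform bound. The case $p=\infty$ gives

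$$
\sum_{j:\,d(i,j)>R}|(J^{-1})_{ij}|\le2\kappa e^{-\beta R}.
$$

If $2\kappa Me^{-\beta R}<\vartheta$, the truncated row $i$ of $J^{-1}$ is strictly feasible in (I). The unique minimizer then exists and depends continuously on $J$. By construction $\|KJ-I\|\le\vartheta$, so

$$
\|JK-I\|\le M\kappa\vartheta,\qquad\|K\|\le(1+\vartheta)\kappa.\tag{7}
$$

### B. Error dynamics

Let a prime denote differentiation with respect to $\tau=\gamma t$, and set

$$
r_i=\phi_1(e_i),\qquad v=\frac{F(t,y,\hat z)-F(t,y,z)}{\gamma l}.
$$

Without noise,

$$
e_i'=lg_i(v_i-r_i),\qquad v'=-JK\sigma+w,\tag{8}
$$

where $\gamma^2l\,w=D(t,y,\hat z,\dot y)-D(t,y,z,\dot y)-J(t,y,z)\delta$. Assumption 1 and (2) yield

$$
\|w\|\le\frac{L+M\Delta}{\gamma^2l}+\frac{L\kappa}\gamma\|v\|.\tag{9}
$$

### C. A dissipation inequality for one channel

We drop the index $i$. Define $\chi(s)=\phi_2(\phi_1^{-1}(s))$ for $s>0$, and $\chi(0)=\frac12$. With $s=\rho+\rho^2$ and $\rho\ge0$,

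$$
\frac{d\chi}{ds}=\frac{3/2+2\rho}{1+2\rho}\in\big[1,\tfrac32\big].
$$

Hence $\chi(s)\ge\frac12+s$. For $e\ne0$ we have $|\sigma|=\chi(|r|)$ and $d\phi_1/de=\chi(|r|)/|r|$. In particular, $\chi(s)/s$ is decreasing.

For $0<\eta\le1$ put

$$
U=\max\Big\{|v|,\ \frac3\eta|v-r|\Big\},\qquad W=\int_0^U\chi(s)\,ds.
$$

Then $|r|\le2U$. Using also $2\chi\le d(\chi^2)/ds\le3\chi$, we obtain

$$
|\sigma|\le2\chi(U),\qquad\tfrac14+2W\le\chi(U)^2\le\tfrac14+3W.\tag{10}
$$

The next lemma shows that the channel is passive from $v'$ to $\sigma$, up to a defect that can be made arbitrarily small.

**Lemma 1.** *Let $e,v$ be locally Lipschitz with $e'=\ell(\tau)(v-r)$, where $\ell$ is measurable and $\ell\ge13/\eta^3$. Then $W$ is locally absolutely continuous and, almost everywhere,*

$$
W'\le\sigma v'+\eta(\sigma^2+v'^2)-\frac\eta8\chi(U)^2\,\mathbb 1_{U>0}.\tag{11}
$$

*Proof.* Work first on the open set $\{U>0\}$. At a zero of $e$ in this set we have $v\ne0$, so $e$ is strictly monotone nearby. Hence $r$ and $W$ are locally absolutely continuous on the set, and $e\ne0$ almost everywhere on it.

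*Case 1: $U=|v|$.* Here $r$ and $\sigma$ have the sign of $v$, and $|\sigma|\ge|r|\ge\frac23|v|$. Therefore

$$
\big|\chi(U)-|\sigma|\big|\le\tfrac32|v-r|\le\tfrac\eta2|v|\le\eta|\sigma|.
$$

It follows that

$$
W'=\chi(U)\operatorname{sign}(v)\,v'\le\sigma v'+\tfrac\eta2(\sigma^2+v'^2).
$$

Since $\chi(U)\le2|\sigma|$, inequality (11) holds.

*Case 2: $U>|v|$.* Since $|r|\le2U$,

$$
U'\le\frac3\eta|v'|-\ell\,\frac{\chi(|r|)}{|r|}\,U\le\frac3\eta|v'|-\frac\ell2\chi(U).
$$

By (10) and Young's inequality,

$$
W'-\sigma v'\le\frac5\eta\chi(U)|v'|-\frac\ell2\chi(U)^2\le\eta v'^2+\Big(\frac{25}{4\eta^3}-\frac\ell2\Big)\chi(U)^2.
$$

The last coefficient is at most $-\eta/8$, which gives (11).

Thus $W'$ is bounded above on the part of $\{U>0\}$ in any compact interval. The function $W$ is continuous, nonnegative and zero elsewhere, so it has locally bounded variation. It also maps null sets to null sets, and is therefore locally absolutely continuous by the Banach–Zarecki theorem. Almost everywhere on $\{U=0\}$ we have $W'=v'=0$, so (11) holds there too. ∎

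### D. Finite-time convergence

Write the second equation of (8) as $v'=-H\sigma+q$. We choose weights $\omega_{ij}\ge0$ with $\omega_{ii}=1$ and $\sum_j\omega_{ij}\le S$. Put $\langle x,x^*\rangle_i=\sum_j\omega_{ij}x_jx_j^*$ and $|x|_i^2=\langle x,x\rangle_i$. The weights must satisfy

$$
\langle x,Hx\rangle_i\ge c_0|x|_i^2,\qquad|Hx|_i\le c_1|x|_i,\tag{12}
$$

with uniform $S$ and $0<c_0\le c_1$.

- For (I), take $H=I$, $q=w+(I-JK)\sigma$, and $\omega_{ij}=0$ for $j\ne i$. Then $S=c_0=c_1=1$.
- For (T), take $H=JJ^\top$, $q=w$ and $\omega_{ij}=e^{-2\beta d(i,j)}$. Here $H\succeq2c_0I$ with $c_0=1/(2\kappa_2^2)$. By (6), $\|\Omega H\Omega^{-1}-H\|_2\le M^2(e^{2\beta}-1)$, and we choose $\beta$ so that this is at most $c_0$. Then (12) holds with $c_1=2M^2$ and $S=S(2\beta)$.

Fix $\eta=c_0/(2+4c_1^2)$, and then $l\ge1$ and $\theta\in(0,\frac14]$, such that

$$
lg_m\ge\max\{13/\eta^3,\ 19(M^2+2)\},\qquad\Big(2+\frac1{2c_0}\Big)S\theta^2\le\frac\eta{24}.\tag{13}
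$$

For (I), set $\vartheta=\theta/(4M\kappa)$ and choose $R$ as in Subsection A. By (9), there is a uniform $\gamma_0$ such that $\|w\|\le\frac\theta2(\frac12+\|v\|)$ for $\gamma\ge\gamma_0$. With $\bar U=\max_jU_j$, relations (7) and (10) then give, for both injections,

$$
\|q\|\le\theta\chi(\bar U).
$$

The Lyapunov function is the largest of the local sums:

$$
V=\max_iV_i,\qquad V_i=\sum_j\omega_{ij}W_j.
$$

By (12) and Young's inequality,

$$
\langle\sigma,v'\rangle_i\le-\frac{c_0}2|\sigma|_i^2+\frac{|q|_i^2}{2c_0},\qquad|v'|_i^2\le2c_1^2|\sigma|_i^2+2|q|_i^2.
$$

Sum (11) with the weights $\omega_{ij}$. The terms in $|\sigma|_i^2$ cancel by the choice of $\eta$, and (13) leaves

$$
V_i'\le\frac\eta{24}\chi(\bar U)^2-\frac\eta8\sum_j\omega_{ij}\chi(U_j)^2\,\mathbb 1_{U_j>0}.\tag{14}
$$

Suppose $V>0$, and let $i$ attain the maximum. For every $j$ we have $W_j\le V_j\le V$, and hence $\mathbb 1_{U_j>0}\ge W_j/V$. By (10),

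$$
\sum_j\omega_{ij}\chi(U_j)^2\,\mathbb 1_{U_j>0}\ge\sum_j\omega_{ij}\Big(\frac{W_j}{4V}+2W_j\Big)=\frac14+2V.
$$

Moreover $\chi(\bar U)^2\le\frac14+3V\le\frac32(\frac14+2V)$. Almost everywhere, $V'=V_i'$ for a maximizing index. Thus (14) gives

$$
V'\le-\frac\eta{64}(1+8V)\qquad\text{almost everywhere on }\{V>0\}.
$$

Solutions are therefore complete, and $V=0$ for $t\ge\frac8{\eta\gamma}\ln(1+8V(0))$. By (2), $V=0$ means that the estimate is exact.

Finally, let $s_0=\|e(0)\|^{1/2}+\|\hat z(0)-z(0)\|$. Since $\|v\|\le M\|\hat z-z\|$ and $V\le S\max_jW_j$, the value $V(0)$ is at most a uniform multiple of $s_0+s_0^4$. This proves (P1).

### E. Measurement noise

Keep the definitions of $e,r,v$ in terms of the true $y$, so that now $\sigma_i\in\phi_2(e_i-n_i)$. Put $b=8\sqrt\varepsilon$, and let $C_1\ge2$ be a uniform constant, specified below.

Start from zero error and consider the maximal interval on which

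$$
\|v\|\le C_1b,\qquad\|r\|\le2C_1b.\tag{15}
$$

We show that both inequalities remain strict. All smallness conditions on $\varepsilon$, and all $O(\varepsilon)$ terms, are uniform for fixed $\gamma$.

We have $|\phi_1(e_i-n_i)-r_i|\le\sqrt{2\varepsilon}+\varepsilon\le b/4$, and the noise changes $F$, $f$ and $J$ by $O(\varepsilon)$. Hence, for small $\varepsilon$ and on this interval,

$$
e_i'=lg_i(v_i-r_i+\mu_i),\quad|\mu_i|\le b/4,\quad\|\sigma\|\le1,\quad\|v'\|\le M^2+2.
$$

*The injection has the right sign.* Let $\psi_i=|v_i-r_i|-\frac12\max\{|v_i|,b\}$. Where $\psi_i>0$, we have $|v_i-r_i|>2|\mu_i|$ and $|r_i|<3|v_i-r_i|$. As in Lemma 1, $r_i$ is locally absolutely continuous there, and

$$
\operatorname{sign}(v_i-r_i)\,r_i'\ge lg_m\frac{\chi(|r_i|)}{|r_i|}\,\frac{|v_i-r_i|}2\ge\frac{lg_m}{12}.
$$

By (13), $\psi_i'\le\frac32(M^2+2)-lg_m/12<0$ there. Thus $\psi_i\le0$ throughout, and $\|r\|\le\frac32C_1b$.

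If $|v_i|\ge b$, then $r_i$ has the sign of $v_i$ and $|r_i|\ge b/2$. So $e_i-n_i$ has that sign as well, and

$$
|v_i|\ge b\ \Longrightarrow\ \sigma_i\operatorname{sign}v_i\ge\tfrac12.\tag{16}
$$

*Injection (I).* By (7) and $\theta\le\frac14$, we have $|v_i'+\sigma_i|\le\frac14$ for small $\varepsilon$. Then (16) gives $\|v\|\le b$, and we take $C_1=2$.

*Injection (T).* Put $\zeta=(\hat z-z)/(\gamma l)$, and evaluate $J$ at $(t,y+n,\hat z)$. Then

$$
\zeta'=-J^\top\sigma+\tilde w,\qquad\gamma^2l\,\tilde w=f(t,y+n,\hat z)-f(t,y,z)-\delta.
$$

After a uniform increase of $\gamma_0$, we have $\|\tilde w\|\le1/(16\kappa_1)$ for small $\varepsilon$. Since $J$ is Lipschitz, (2) and (15) also give $\|J\zeta-v\|=O(\varepsilon)$, which is at most $b$.

Choose a new $\beta$ with $M(e^\beta-1)\le1/(8\kappa_1)$. With $\Omega$ centered at node $i$, let $x=\Omega\zeta$ and $E_i=\frac12\zeta^\top x$. By (6),

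$$
\|Jx-\Omega v\|_1\le\frac{\|x\|_1}{8\kappa_1}+S(\beta)b.
$$

By (16), $\sigma_jv_j\ge\frac12|v_j|-\frac32b$ for all $j$. Consequently,

$$
\sigma^\top Jx\ge\tfrac12\|Jx\|_1-\tfrac32\|Jx-\Omega v\|_1-\tfrac32S(\beta)b\ge\frac{5\|x\|_1}{16\kappa_1}-3S(\beta)b.
$$

It follows that

$$
E_i'\le-\frac{\|x\|_1}{4\kappa_1}+3S(\beta)b.
$$

Let $E=\max_iE_i$, so that $\|\zeta\|\le\sqrt{2E}$. At a maximizing index, $2E\le\|x\|_1\|\zeta\|$, and hence $\|x\|_1\ge\sqrt{2E}$. Therefore $\sqrt{2E}$ never exceeds $12\kappa_1S(\beta)b$. Since $\|v\|\le M\|\zeta\|$, we take $C_1=2+12M\kappa_1S(\beta)$.

For both injections, (15) thus holds for all later times. Property (P2) follows from $|e_i|\le r_i^2$ and $\|\hat z-z\|\le\kappa\gamma l\|v\|$. This completes the proofs of Theorems 1 and 2. ∎

## IV. Proof of the minimality of the order

We use the following facts about tame sets [21].

- Closure preserves dimension, and projection does not increase it.
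- A tame family of nonempty sets has a tame selection.
- Outside a tame subset of lower dimension, a tame set is a $C^2$ submanifold, and a given tame map on it is $C^1$.
- A tame subset of a tame manifold has lower dimension if its relative interior is empty.

Write the first equation of (1) as $\dot y=A(t,y,z)$. By Proposition 1 and the implicit function theorem, it can be solved as $z=B(t,y,\dot y)$ with $B$ of class $C^1$. Any $C^2$ curve $y(\cdot)$ is thus an output of the plant, with

$$
z=B(t,y,\dot y),\qquad\delta=\dot z-f(t,y,z),\tag{17}
$$

provided that $\|\delta\|\le\Delta$.

*Step 1: exact states exist.* Let $\mathcal E$ be the set of points $(t,\xi,y,z)$, with $t>0$, from which every solution under every admissible input has $\hat z=z$ throughout. This set is forward invariant.

Suppose it were empty. Starting from the initial state in the definition of exactness, we could wait one time unit, continue until the estimate is wrong, and repeat. The resulting solution would contradict exactness. Hence $\mathcal E\ne\emptyset$.

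*Step 2: a manifold containing them.* Among all open balls $O$ that meet $\mathcal E$, and all tame sets $Z$ with $\mathcal E\cap O\subset Z\subset O$, choose a pair with minimal $\nu=\dim Z$. We may assume that

$$
z=\Psi(t,\xi,y)\quad\text{on }Z.\tag{18}
$$

By minimality, the closure of a tame set of dimension less than $\nu$ cannot contain $\mathcal E\cap O$. Such a set can therefore be *discarded*, by passing to a smaller ball that misses it and still meets $\mathcal E$. In particular, we may assume that $Z$ is a $C^2$ manifold.

We claim that $\nu\ge2N+1$. Solutions that start in a given point of $\mathcal E\cap O$, at time $t_0$, stay in that set for a common positive time. Add $u_2(t-t_0)^2+u_3(t-t_0)^3$ to the output obtained with $\delta=0$, where $u_2,u_3\in\mathbb R^N$ are small. By (17), these outputs are admissible. Their values $(t,y,\dot y)$, and hence $(t,y,z)$, fill an open set. So a projection of $Z$ has dimension $2N+1$.

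*Step 3: a vector field of the observer.* From any point of $\mathcal E\cap O$, follow a solution with $\delta=0$. By upper semicontinuity and convexity, its difference quotients accumulate at a vector

$$
(1,\varphi,A,f),\qquad\varphi\in\Phi(t,\xi,y),\tag{19}
$$

which is tangent to $Z$. The points of $Z$ that admit a tangent vector of the form (19) make up a tame set containing $\mathcal E\cap O$. After discarding its relative boundary, we replace $Z$ by this set. A tame selection and one more discarding give a $C^1$ tangent field $X$ of the form (19).

*Step 4: a direction that the observer state does not record.* Suppose that $m<2N$. Then $m+1<\nu$, so the differential of the projection $(t,\xi,y,z)\mapsto(t,\xi)$ has a nontrivial kernel on every tangent space of $Z$. As in Step 3, we obtain a $C^1$ unit tangent field $Y=(0,0,Y_y,Y_z)$.

The component $Y_y$ cannot vanish on an open subset of $Z$. Otherwise $t,\xi,y$ would be constant along a flow line of $Y$, and by (18) so would $z$. Discarding its zero set, we may assume that $Y_y\ne0$ on $Z$.

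*Step 5: contradiction.* From a point of $\mathcal E\cap O$ with time coordinate $t_0$, solve on $Z$ the equation

$$
\frac d{dt}(t,\xi,y,z)=X+(t-t_0)^2Y.
$$

Then $\dot\xi\in\Phi(t,\xi,y)$, and $y$ is a $C^2$ curve with

$$
\dot y=A(t,y,z)+(t-t_0)^2Y_y.\tag{20}
$$

Put $z^*=B(t,y,\dot y)$. By (20), $z^*-z=O((t-t_0)^2)$. The input $\dot z^*-f(t,y,z^*)$ is therefore continuous and zero at $t_0$, so it is admissible for a short time.

Hence $(t,\xi,y,z^*)$ is a solution of the plant and the observer that starts in $\mathcal E$. This forces $z^*=\Psi(t,\xi,y)$, which equals $z$ by (18). But (20) and $Y_y\ne0$ give $z^*\ne z$ for $t>t_0$. This contradiction proves Theorem 3. ∎

## V. Examples

Take $a=f=0$ and $g_i=1$ throughout.

*A cascade that does not scale.* Let $F_i=z_i+2z_{i-1}$, with $z_0=0$. Each such chain belongs to the class of [1]. However, $\kappa=2^N-1$. By (3), every estimator has a noise gain of at least $\sqrt{\Delta(2^N-1)}$.

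*A feedback loop that does.* Close the chain into a ring by setting $z_0=z_N$. Now $\|Jz\|\ge2\|z\|-\|z\|$, so $\kappa\le1$ for all $N$. By Theorem 2, the observer

$$
\dot{\hat y}_i=\hat z_i+2\hat z_{i-1}-\gamma l\,\phi_1(e_i),\qquad
\dot{\hat z}_i=-\gamma^2l\,\big[\phi_2(e_i)+2\phi_2(e_{i+1})\big]
$$

is size independent. By Theorem 3, no tame exact observer has fewer states.

The term $2\phi_2(e_{i+1})$ is essential. Without it, one has the diagonal GSTO, say with common gains $k_1,k_2>0$. For even $N$ and $\delta=0$, its error admits the solutions $e_i=(-1)^i\alpha$ and $\hat z_i-z_i=(-1)^{i+1}\lambda$, where

$$
\dot\alpha=\lambda-k_1\phi_1(\alpha),\qquad\dot\lambda=k_2\phi_2(\alpha).
$$

The open positive quadrant is invariant, and $\dot\lambda\ge k_2/2$ in it. The error therefore diverges for all $k_1,k_2$. In particular, the boundedness stated in [1] for non-cascaded interconnections does not hold in general.

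*The role of the growth condition.* On a complete binary tree, let $F_i$ be $z_i$ minus the mean of $z$ over the two children of $i$, with $F_i=z_i$ at the leaves. Then $J=I-P$ with $\|P\|_2\le1/\sqrt2$, so (iv) holds. Yet $\kappa$ equals the number of levels, so (i) fails. The singular value test of Theorem 2 thus does not extend to all graphs of bounded degree.

## VI. Conclusion

For the networks considered, one quantity, the maximum norm of the inverse coupling Jacobian, decides whether a size-independent square-root noise gain is attainable. Whenever it is, a distributed super-twisting observer attains it after convergence, and converges globally in finite time with size-independent constants. On graphs of subexponential growth, it suffices to pass the discontinuous injection through the transposed Jacobian. For smooth tame plants, the $2N$ states of this observer are minimal among tame exact observers.

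Two questions remain open. The first is whether two states per node and one-hop messages also suffice on graphs of exponential growth. The second is the corresponding characterization for subsystems of higher order.
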